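# A sharp lower bound for additive Bernstein polynomial hazard regression with very many covariates

Claude

*Autonomous unpublished manuscript*

**Keywords:** Additive hazards; Bernstein polynomials; Censored data; Lower bound; Sieve

## Abstract

Osman and Ghosh (2012) estimate a conditional hazard by maximum likelihood over Bernstein polynomials with nonnegative coefficients, and suggest an additive structure for further covariates. We find the exact order of the worst-case risk of the additive estimator. We assume independent uniform covariates, independent censoring, a hazard bounded away from zero, components of Hölder smoothness $\beta\le2$, and a number of covariates $p$ between $n^3$ and $\exp(n^{1-\delta})$. There are three findings.

(i) At every degree $m\le n$, the squared Hellinger risk has order $\min\{1,m^{-\beta/2}+m^{3/4}(\log p/n)^{1/2}\}$. The second term comes from an example in which, with probability tending to one, the fit excludes every relevant covariate.

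(ii) No choice of $m\le n$, even one that uses the data and the true hazard, improves on the rate $(\log p/n)^{\beta/(2\beta+3)}$.

(iii) Tying neighboring coefficients together improves the rate to $(\log p/n)^{\beta/(2\beta+2)}$, and no estimator does better.

## 1. Introduction

When covariate effects change over time, it is natural to estimate the whole conditional hazard function. Osman and Ghosh (2012) do this with Bernstein polynomials. Nonnegative coefficients give a valid hazard, the log-likelihood is concave, and the degree is the only tuning parameter. Among the advantages of the basis they list its adaptation to the boundary. Their asymptotic analysis treats the one-sample case. They close by proposing an additive structure for further continuous covariates, noting its high dimension as a drawback, and leaving the data-driven choice of the degree open.

In this paper we determine how well the additive proposal can perform when the number $p$ of independent uniform covariates is at least $n^3$. The obstacle turns out to be the boundary adaptation itself. A basis function of degree $m$ has width about $m^{-1/2}$ in the interior and $m^{-1}$ at the boundary. Among many irrelevant covariates, some have a chance excess of events in these narrow boundary regions. We give an example in which such covariates displace all the relevant ones from the fit, although the relevant effects exceed the detection threshold by a power of $n$. The example leads to a sharp lower bound that holds simultaneously for all degrees up to $n$. A linear restriction on the coefficients removes the loss.

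Convergence rates for Bernstein density estimators were studied by Ghosal (2001), Kruijer and van der Vaart (2008) and Guan (2016). Those results are upper bounds in one dimension. The larger variance of linear Bernstein estimators at the boundary is known (Leblanc, 2012). Tying coefficients in blocks is the idea of Kruijer and van der Vaart (2008), who used it to improve bounds on posterior contraction. Here we prove that it changes the actual rate of a likelihood estimator.

High-dimensional additive hazards have been studied with sparsity penalties (Gaïffas and Guilloux, 2012; Lin and Lv, 2013). For nonparametric additive regression, Raskutti et al. (2012), Yuan and Zhou (2016) and Tan and Zhang (2019) give rates under sparsity or summability assumptions. Meinshausen (2013) and Slawski and Hein (2013) showed that sign constraints can replace a penalty, and our upper bounds rest on the same principle. Lu et al. (2023) computed the sign-constrained maximum likelihood estimator in Aalen's model. Birgé and Massart (1993) showed that minimum contrast estimators can be suboptimal over large classes. We are not aware of earlier risk bounds for the additive Bernstein estimator with growing $p$.

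Our lower bound borrows two devices: checking the optimality conditions at a restricted solution (Wainwright, 2009), and sample compression (Floyd and Warmuth, 1995; Calafiore and Campi, 2006). We restrict the solution to the *irrelevant* covariates, and we compress covariates rather than subjects.

Section 2 describes the estimators and Section 3 states the results. Section 4 works out two examples, and Section 5 discusses limitations. All proofs are in Appendix A.

## 2. Additive conditional hazard model using Bernstein polynomials

Let $T$ be an event time, $T_c\in(0,1]$ a censoring time and $Z\in[0,1]^p$ a covariate vector. We observe $n$ independent copies $(X_i,\Delta_i,Z_i)$ of $X=\min(T,T_c)$, $\Delta=1\{T\le T_c\}$ and $Z$. For a function $g(t,z)$ write
$$
N_ng=\frac1n\sum_{i=1}^n\Delta_ig(X_i,Z_i),\qquad Y_ng=\frac1n\sum_{i=1}^n\int_0^{X_i}g(t,Z_i)\,dt .
$$
The normalized log-likelihood of a hazard $h(t|z)$ is $l_n(h)=N_n\log h-Y_nh$.

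### 2.1. The additive sieve

Let $b_k(x)=\binom mkx^k(1-x)^{m-k}$ for $0\le k\le m$. Osman and Ghosh map each covariate linearly into the unit interval, leaving a margin computed from the sample. We use a fixed margin $\eta\in[0,1/2)$ and put $\phi_l(x)=b_l(\eta+(1-2\eta)x)$. The sieve is
$$
\Theta_m=\Big\{h(t|z)=\sum_{j=1}^p\sum_{k,l=0}^m\gamma_{jkl}\,b_k(t)\phi_l(z_j):\ \gamma_{jkl}\ge0\Big\}.\tag{1}
$$
Since $\sum_l\phi_l=1$, a separate baseline term is unnecessary. We call the products $b_k(t)\phi_l(z_j)$ *atoms*. Let $\hat h_m$ be any measurable maximizer of $l_n$ over $\Theta_m$.

**Remark 1.** Almost surely every atom has $Y_ng>0$ and is positive at the observed events, so a maximizer exists. The coefficients need not be unique, but by strict concavity of the logarithm all maximizers agree at the observed events. A member $h$ of the sieve is a maximizer if and only if
$$
N_n(g/h)\le Y_ng\quad\text{for every atom }g,\text{ with equality if }g\text{ has a positive coefficient}.\tag{2}
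$$
Hence $Y_n\hat h_m=N_n1\le1$. An atom with strict inequality in (2) has coefficient zero in every maximizer.

### 2.2. Tied coefficients

Call $x_l=(l/m-\eta)/(1-2\eta)$ the center of $\phi_l$. Divide $[0,1]$ into $\lceil\sqrt m\rceil$ equal cells, and assign $l$ to the cell containing the point of $[0,1]$ nearest to $x_l$. Let $\psi_u$ be the sum of the $\phi_l$ assigned to cell $u$.

Replacing the $\phi_l$ by the $\psi_u$ in (1) gives a subset $\Theta_m^\circ$ of $\Theta_m$, with maximum likelihood estimator $\hat h_m^\circ$. The likelihood has the same form as before, and Remark 1 still applies.

## 3. Asymptotic properties

Fix $\beta\in(0,2]$, $L\ge2$, $\varepsilon\in(0,1/2]$ and $\kappa>0$. We use the following conditions on the design and the true hazard $h_0$.

(I) $Z$ is uniform on $[0,1]^p$, $T_c$ is independent of $(T,Z)$, and $P(T_c=1)\ge\kappa$.

(II) $h_0(t|z)=f_0(t)+\sum_{j=1}^pf_j(t,z_j)\ge\varepsilon$ on $[0,1]^{p+1}$, where $\int_0^1f_j(t,x)\,dx=0$ for $j\ge1$.

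(III) $\|f_j\|_{C^\beta}\le L$ for $0\le j\le p$. For $\beta>1$, this norm controls the function, its gradient, and the Hölder constant of order $\beta-1$ of the gradient.

Let $\Theta$ be the set of hazards satisfying (II) and (III). Following Osman and Ghosh, the loss is the Hellinger distance $d(h,h_0)$ between the laws of $(X,\Delta,Z)$, normalized so that $d^2\le2$. Put
$$
\rho=(\log p/n)^{1/2}.
$$
Positive constants $c,C,c_0,c_1,\dots$, and those implicit in $\asymp$, depend only on $\beta,L,\varepsilon,\kappa,\eta$. Unnumbered constants may change from line to line.

**Theorem 1** (Upper bounds). *Suppose (I) holds, $3\le n\le p$ and $1\le m\le n$. Then for every $h_0\in\Theta$,*
$$
E\,d^2(\hat h_m,h_0)\le C\big(m^{-\beta/2}+m^{3/4}\rho\big),\qquad
E\,d^2(\hat h_m^\circ,h_0)\le C\big(m^{-\beta/2}+m^{1/2}\rho\big).
$$

We now construct the example. Let $I=[1/4,3/4]$. For an integer $\nu\ge1$, let $w(x)=\sin^3\{4\pi\nu(x-1/4)\}$ on $I$ and $w=0$ elsewhere. For $0<a\le1/8$, put $s=\lfloor1/(4a)\rfloor$ and, provided $s\le p$,
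$$
h_{a,\nu}(t|z)=1+\sum_{j=1}^s\frac{a\,w(z_j)}{1-at\,w(z_j)} .\tag{3}
$$
This hazard lies between $1/2$ and $3/2$. The first $s$ covariates are relevant, each with an effect of size $a$.

Derivatives of order $r\le2$ of each summand are $O(a\nu^r)$. Since $\int w=0$, the average of a summand over $z_j$ is $O(a^2)$ in $C^2$. Hence there is $c_0>0$ such that
$$
h_{a,\nu}\in\Theta\quad\text{whenever }a\nu^\beta\le c_0.\tag{4}
$$

**Theorem 2** (Exclusion of the relevant covariates). *Suppose (I) holds, $p\ge n^3$, and $h_0=h_{a,\nu}$ with $n^{-1/2}\le a\le1/8$. There is a constant $c_1>0$ for which the following event has probability tending to one as $n\to\infty$, uniformly in $p,a,\nu$. For every $m$ with*
$$
(\log n)^{20}\le m\le n\qquad\text{and}\qquad a\le c_1\min(1,m^{3/4}\rho),
$$
*every maximizer of $l_n$ over $\Theta_m$ has $\gamma_{jkl}=0$ for all $j\le s$ and all $k,l$.*

The threshold has a simple interpretation. A typical boundary atom $b_k\phi_0$ covers about $nm^{-3/2}$ events. The largest relative excess among $p$ such counts is about $m^{3/4}\rho$, as long as this is below one. The identity $Y_n\hat h_m=N_n1$ fixes the total fitted hazard, so the atoms compete for it.

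**Theorem 3** (Exact rate of convergence). *Suppose (I) holds and $n^3\le p\le\exp(n^{1-\delta})$ for a fixed $\delta\in(0,1)$.*

*(a) For all large $n$ and all $1\le m\le n$,*
$$
\sup_{h_0\in\Theta}E\,d^2(\hat h_m,h_0)\asymp\min\big\{1,\ m^{-\beta/2}+m^{3/4}\rho\big\}.
$$

*(b) There is $h_0\in\Theta$, depending on $n$ and $p$, such that*
$$
P\Big\{\min_{1\le m\le n}d^2(\hat h_m,h_0)\ge c\,(\log p/n)^{\beta/(2\beta+3)}\Big\}\to1 .
$$

By (a), the rate in (b) is attained at $m\asymp(n/\log p)^{2/(2\beta+3)}$. By (b), no selection rule among the degrees $m\le n$ can improve it. Tying the coefficients does improve it, as far as is possible.

**Theorem 4** (Optimality after tying). *Suppose (I) holds and $n\le p\le e^n$. Let $m=\lceil(n/\log p)^{1/(\beta+1)}\rceil$. For all large $n$,*
$$
\sup_{h_0\in\Theta}E\,d^2(\hat h_m^\circ,h_0)\asymp\inf_{\tilde h}\sup_{h_0\in\Theta}E\,d^2(\tilde h,h_0)\asymp(\log p/n)^{\beta/(2\beta+2)},
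$$
*where the infimum is over all estimators.*

## 4. Examples

Both examples are consequences of the theorems, with $p=n^3$.

### 4.1. Selection of covariates at the default degree

Osman and Ghosh use $m\approx n^{1/2}$ in practice. Take $\nu=1$ and $a=cn^{-1/8}(\log n)^{1/2}$ in (3), with $c$ small. By Theorem 2, with probability tending to one the fitted hazard depends on none of the relevant covariates.

These covariates are nevertheless easy to find. By (A.3) below, the statistic $n^{-1}\sum_i(\Delta_i-X_i)w(Z_{ij})$ has mean of order $a$ for $j\le s$, and its mean is zero for $j>s$. By Hoeffding's inequality, all $p$ statistics are within $C(\log n/n)^{1/2}$ of their means with probability tending to one. Thresholding them therefore recovers the relevant set exactly.

### 4.2. Comparison of rates

For $\beta=2$, the squared Hellinger risks are as follows, with logarithmic factors omitted.

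| Degree | $\hat h_m$ (exact order) | $\hat h_m^\circ$ (upper bound) |
|---|---|---|
| $n^{1/2}$, the default | $n^{-1/8}$ | $n^{-1/4}$ |
| $n^{2/5}$, from the one-sample theory | $n^{-1/5}$ | $n^{-3/10}$ |
| Best degree up to $n$ | $n^{-2/7}$ | $n^{-1/3}$ (minimax) |

## 5. Conclusions and discussions

Under the conditions of Theorem 3, the additive Bernstein estimator with a suitable degree is consistent without any penalty. Its best rate is polynomially slower than the minimax rate, and selecting the degree from the data cannot close the gap. Neither can a fixed margin around the covariate range, since the results hold for every $\eta$. Tying the coefficients in the covariate direction closes it.

The lower bounds for $\hat h_m$ require $p\ge n^3$, and we do not know the smallest $p$ at which the loss appears. They make no claim about a fixed number of covariates. The upper bounds assume independent covariates and $\beta\le2$, and the degree in Theorem 4 depends on $\beta$. We have not treated a margin estimated from the sample.

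## Appendix A

Norms and unmarked integrals refer to Lebesgue measure on the appropriate unit cube. Let $S$ and $S_0$ be the conditional survival functions of $h$ and $h_0$, and put $G(t)=P(T_c\ge t)$. Define
$$
D^2(h,h')=\int(\sqrt h-\sqrt{h'})^2S_0G .
$$
The Kullback–Leibler divergence $\mathrm{KL}(h_0,h)=\int\{h_0\log(h_0/h)-h_0+h\}S_0G$ satisfies
$$
D^2(h,h_0)\le \mathrm{KL}(h_0,h)\le\|h-h_0\|_2^2/\inf h.\tag{A.1}
$$

**Lemma 1.** *Under (I), $d^2(h,h_0)=\int(\sqrt h-\sqrt{h_0})^2\sqrt{SS_0}\,G$, and*
$$
\kappa\,E\big\{\sqrt{S(1|Z)}-\sqrt{S_0(1|Z)}\big\}^2\le d^2(h,h_0)\le10D^2(h,h_0).
$$

**Proof.** Observing $T_c$ does not change likelihood ratios, so we may condition on $Z=z$ and $T_c=y$ and average afterwards. Since $(\sqrt{SS_0})'=-\frac12(h+h_0)\sqrt{SS_0}$, the conditional squared distance is
$$
u(y)=2-2\int_0^y\sqrt{hh_0SS_0}-2\sqrt{SS_0}(y)=\int_0^y(\sqrt h-\sqrt{h_0})^2\sqrt{SS_0}.
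$$
The censored outcome alone gives $u(y)\ge(\sqrt S-\sqrt{S_0})^2(y)$. This proves the identity and the lower bound.

Put $v=\int_0^y(\sqrt h-\sqrt{h_0})^2S_0$. If $S\le4S_0$ on $[0,y]$, then $u(y)\le2v$. Otherwise let $t_1$ be the first time at which $S=4S_0$. Then $S_0(t_1)\le u(t_1)\le2v$, and
$$
u(y)-u(t_1)\le\int_{t_1}^y(h+h_0)\sqrt{SS_0}\le4S_0(t_1)\le8v.\qquad\square
$$

Call $l$ *central* if $x_l\in[1/8,7/8]$, and *peripheral* otherwise. Put
$$
\omega_k=\Big\{\frac{m+1}{\min(k,m-k)+1}\Big\}^{1/2}\ge1 .
$$

**Lemma 2.**

*(a) $\int b_k=1/(m+1)$, $\|b_k\|_\infty\le C\omega_km^{-1/2}$, and $\|\phi_l\|_\infty\le(m+1)\int\phi_l$.*

*(b) If $x_l\in[0,1]$, then $\int\phi_l\asymp1/m$. If $l$ is central, then $\|\phi_l\|_\infty\le Cm^{-1/2}$.*

*(c) If $l$ is peripheral, there is an interval $J$ of length $1/30$ on which $\phi_l$ is monotone and $\max_I\phi_l\le Ce^{-cm}\min_J|\phi_l'|$.*

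*(d) $\int_I|\phi_l'|\le C\sqrt m\int\phi_l$ for every $l$.*

*(e) For large $m$, $\|\psi_u\|_\infty\le1\le C\sqrt m\int\psi_u$.*

**Proof.** The first two parts of (a) follow from the beta integral and Stirling's formula. The function $\phi_l^{1/m}$ is concave, so it dominates the tent function on $[0,1]$ with the same maximum. This gives the third part.

The integral in (b) is immediate if $\eta=0$. If $\eta>0$, the lower bound follows from $\phi_l(x_l)\ge cm^{-1/2}$ and $(\log\phi_l)''\ge-Cm$ on $[0,1]$. The rest of (b) follows from (a).

For (c), suppose by symmetry that $x_l<1/8$. Since $(\log\phi_l)''\le-cm$, we have $(\log\phi_l)'(x)\le-cm(x-1/8)$ for $x\ge1/8$. Take $J=[1/6,1/5]$.

For (d), unimodality gives $\int_I|\phi_l'|\le2\max_I\phi_l$. Use (b) for central $l$, and $\max_I\phi_l\le8\int\phi_l$ for peripheral $l$.

Finally, for large $m$ each cell contains at least $c\sqrt m$ centers, so (e) follows from (b). $\square$

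For $h$ in either sieve, let $\mu_k(h)$ be the total integral of its terms with time factor $b_k$. Put $W(h)=\sum_k\omega_k\mu_k(h)$.

**Lemma 3.** *For $h_0\in\Theta$ and large $m$, there is $h_*\in\Theta_m^\circ$ with $h_*\ge\varepsilon$, $W(h_*)\le C$ and $\|h_*-h_0\|_2^2\le Cm^{-\beta/2}$.*

**Proof.** We first show that if $\|g\|_{C^\beta}\le L$ on $[0,1]$, then
$$
\int_0^{1-y}\{g(x+y)-g(x)\}^2dx\le Cy^\beta\|g\|_1,\qquad0<y<1.\tag{A.2}
$$
This is immediate if $\beta\le1$ or $y>1/2$. Otherwise extend $g$ by $g(-x)=3g(x)-2g(2x)$ at $0$, and likewise at $1$. Convolve with a smooth symmetric density supported on $[-y,y]$. The result $g_y$ satisfies
$$
\|g-g_y\|_\infty\le Cy^\beta,\qquad\|g_y\|_1\le C\|g\|_1,\qquad\|g_y\|_{C^2}\le Cy^{\beta-2}.
$$
Thus $\|g-g_y\|_2^2\le Cy^\beta\|g\|_1$. The interpolation inequality $\|f'\|_2^2\le C\|f\|_1\|f\|_{C^2}$ on $[0,1]$ (Nirenberg, 1959) gives the same bound for $y^2\|g_y'\|_2^2$. This proves (A.2).

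Let $A$ be the integral operator with kernel $\mathcal K(x,y)=\sum_u\psi_u(x)\psi_u(y)/\int\psi_u$. It is positive and symmetric, preserves constants and integrals, and is a contraction in $L^2$.

If $\xi$ is binomial with parameters $m$ and $\eta+(1-2\eta)x$, then $x_\xi$ has mean $x$, and $\psi_u(x)$ is the probability that $\xi$ is assigned to cell $u$. Hoeffding's inequality and Lemma 2(e) therefore give $\mathcal K(x,y)\le C\sqrt m\,e^{-cm(x-y)^2}$. By Jensen's inequality and (A.2),
$$
\|Ag-g\|_2^2\le\iint\mathcal K(x,y)\{g(x)-g(y)\}^2\le Cm^{-\beta/2}\|g\|_1 .
$$

Let $A_0$ be the same operator with $\eta=0$, acting on time, and put
$$
h_*=A_0f_0+\sum_{j\ge1}(A_0\otimes A)f_j .
$$
Let $\alpha_j(t)=-\min_xf_j(t,x)\ge0$. By (II), $f_0-\sum_j\alpha_j\ge\varepsilon$. Writing $h_0=(f_0-\sum_j\alpha_j)+\sum_j(f_j+\alpha_j)$ shows that $h_*\in\Theta_m^\circ$ and $h_*\ge\varepsilon$. Also $\sum_{j\ge1}\|f_j\|_1\le2\int\sum_j\alpha_j\le2L$.

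The $p+1$ components of $h_*-h_0$ are orthogonal. Applying the one-dimensional bound in each variable gives
$$
\|h_*-h_0\|_2^2\le Cm^{-\beta/2}\sum_{j\ge0}\|f_j\|_1\le Cm^{-\beta/2}.
$$
Finally, $\int h_*\,dz=A_0f_0$ has Bernstein coefficients at most $L$. Hence $W(h_*)\le L\sum_k\omega_k/(m+1)\le C$. $\square$

Let $R$ bound the ratio of supremum to integral for the covariate basis functions. By Lemma 2 we may take $R=m+1$ for $\Theta_m$, and $R=C\sqrt m$ for $\Theta_m^\circ$ when $m$ is large. In the next two proofs, atoms are normalized to have integral one.

**Lemma 4.** *Under the assumptions of Theorem 1, suppose $R\rho^2$ is below a sufficiently small constant. With probability at least $1-p^{-2}$, every maximizer $\hat h$ has $\|\hat h\|_1\le C$. With probability at least $1-Cn^{-1/2}$, every maximizer has $W(\hat h)\le C$.*

**Proof.** Since $E\{h_0(t|Z)\mid Z_j\}\le2L$, Jensen's inequality gives $P(X=1\mid Z_j)\ge\kappa e^{-2L}$. Put $c_2=\kappa e^{-2L}/2$. By Chernoff's bound, outside an event of probability $2p(m+1)e^{-cn/R}\le p^{-2}$, every $j$ and every normalized covariate basis function $\phi$ satisfy
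$$
\frac1n\sum_i1\{X_i=1\}\phi(Z_{ij})\ge c_2,\qquad\frac1n\sum_i\phi(Z_{ij})\le2 .
$$
Then $c_2\le Y_ng\le2$ for every atom $g$, and $Y_n\hat h\le1$ gives the first claim.

Let $g$ have a positive coefficient in $\hat h$ and time index $k\le m/2$. Let $g'$ be the atom with $k$ replaced by $k+1$. For $t\ge t_k:=8(k+1)/(c_2m)$,
$$
\frac{g}{g'}=\frac{(k+1)(1-t)}{(m-k)t}\le\frac{c_2}4 .
$$
Applying (2) to $g$ and $g'$ gives
$$
c_2\le N_n(g/\hat h)\le N_n(1\{t<t_k\}g/\hat h)+c_2/2 .
$$
For $t<t_k$ we have $\omega_k\le C\omega(t)$, where $\omega(t)=\min[\sqrt m,\{t(1-t)\}^{-1/2}]$. Hence $\omega_k\le CN_n(\omega g/\hat h)$. The case $k>m/2$ is symmetric.

Multiplying by the coefficients and summing gives $W(\hat h)\le CN_n\omega$. Observed event times have subdensity at most $L$. So $N_n\omega$ has bounded mean and variance at most $C\sqrt m/n$, and Chebyshev's inequality completes the proof. $\square$

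**Proof of Theorem 1 (Upper bounds).** Put $r=(R\sqrt m)^{1/2}\rho$. We must bound the risk by $C(m^{-\beta/2}+r)$. Since $d^2\le2$, we may assume that $m$ is large and $r$ is small, so that Lemmas 3 and 4 apply.

Let $\mathcal W$ be the part of the sieve where $W\le C$. For a suitable $C$ it contains $h_*$ and, with probability at least $1-Cn^{-1/2}$, the maximizer $\hat h$. Following the midpoint argument for convex models (van de Geer, 2000), put
$$
M(h)=l_n\Big(\frac{h+h_*}2\Big)-l_n(h_*)=N_n\log\Big(1+\frac h{h_*}\Big)-(\log2)N_n1-\frac12Y_n(h-h_*).
$$
The map $x\mapsto\log(1+x/h_*)$ is $1/\varepsilon$-Lipschitz on $[0,\infty)$ and vanishes at zero. With independent random signs $\epsilon_i$, symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$
E\sup_{\mathcal W}|M-EM|\le\frac C{\sqrt n}+C\,E\max_g\frac1{n\omega_k}\Big\{\Big|\sum_i\epsilon_i\Delta_ig(X_i,Z_i)\Big|+\Big|\sum_i\epsilon_i\int_0^{X_i}g(t,Z_i)dt\Big|\Big\}.
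$$
Here $g$ ranges over at most $4p^3$ atoms, and $k$ is the time index of $g$.

By Lemma 2(a), both $\Delta g(X,Z)/\omega_k$ and $\int_0^Xg(t,Z)dt/\omega_k$ lie in $[0,CR\sqrt m]$. Their means are at most $2L$, so their second moments are at most $CR\sqrt m$. Bernstein's inequality and a union bound show that the right side is at most $C(r+r^2)$.

Let $\bar h=(\hat h+h_*)/2$. Concavity gives $M(\hat h)\ge0$. So when $\hat h\in\mathcal W$, (A.1) gives
$$
D^2(\bar h,h_0)\le \mathrm{KL}(h_0,h_*)+\sup_{\mathcal W}|M-EM| .
$$
Moreover $D^2(h_*,h_0)\le\mathrm{KL}(h_0,h_*)\le Cm^{-\beta/2}$, and pointwise $|\sqrt{\hat h}-\sqrt{h_*}|\le4|\sqrt{\bar h}-\sqrt{h_*}|$. The triangle inequality for $D$ and Lemma 1 now give the required bound on this event. Its complement contributes at most $Cn^{-1/2}\le Cr$. $\square$

**Proof of Theorem 2 (Exclusion of the relevant covariates).** Throughout, $n$ is large, and hence so are $m$ and $p$. Put $\lambda=\min(1,m^{3/4}\rho)$. Call $\mathbf Z_j=(Z_{1j},\dots,Z_{nj})$ a *column*, and the pairs $(X_i,\Delta_i)$ the *outcomes*.

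The survival function of (3) is $e^{-t}\prod_{j\le s}\{1-atw(z_j)\}$. Since $\int w=0$, we have $P(T>t)=e^{-t}$ and $P(T>t\mid Z_j=x)=e^{-t}\{1-atw(x)\}$ for $j\le s$. Given the outcomes and the irrelevant columns, each relevant column therefore has the product law $Q$ with coordinate densities
$$
q_i(x)=1+a(\Delta_i-X_i)w(x).\tag{A.3}
$$
Note that $|q_i-1|\le a$ and that $q_i=1$ outside $I$. Given the outcomes, the irrelevant columns are independent with the uniform law $U$ on $[0,1]^n$.

By Chernoff's bound, the outcomes have the following two properties with probability tending to one:

- at least $\kappa n/4$ subjects have $X_i=1$ and $\Delta_i=0$;
- every interval of length $y\ge n^{-1/2}$ contains at most $Cny$ observed event times.

Fix such outcomes, and fix an admissible $m$. Let $\tilde h$ maximize $l_n$ using only the irrelevant covariates. Define
$$
r_{ik}=(m+1)\Big\{\frac{\Delta_ib_k(X_i)}{\tilde h(X_i|Z_i)}-\int_0^{X_i}b_k\Big\},\qquad\Lambda_{kl}(\mathbf y)=\sum_ir_{ik}\phi_l(y_i),
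$$
where the fraction is zero if $\Delta_i=0$. Then $r_{ik}\ge-1$, with equality for subjects censored at time 1.

By Remark 1 it suffices to show that $\Lambda_{kl}(\mathbf Z_j)<0$ for all $j\le s$ and all $k,l$. In that case $\tilde h$ maximizes $l_n$ over the whole sieve, and (2) is strict for all atoms of the relevant covariates. Put
$$
V=\{\mathbf y\in[0,1]^n:\Lambda_{kl}(\mathbf y)>0\text{ for some }k,l\}.
$$

*Step 1. The set $V$ is small.* By Carathéodory's theorem for cones, the values of $\tilde h$ at the events are reproduced by at most $n$ of its atoms. The resulting function still satisfies (2) for the irrelevant covariates. So there are $n$ irrelevant columns which by themselves give the same fitted values, and hence the same set $V$. By (2), no other irrelevant column lies in $V$.

For a fixed choice of $n$ columns, the remaining $p-s-n\ge p/2$ irrelevant columns are independent of the set they determine. With $\pi_n=4n\log p/p$, a union bound gives
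$$
P\{U(V)>\pi_n\}\le p^n(1-\pi_n)^{p/2}\le p^{-n}.
$$
From now on, fix irrelevant columns for which $U(V)\le\pi_n\le4p^{-2/3}\log p$. Fix $k$, write $r_i=r_{ik}$, and put $B=-\sum_ir_i$.

*Step 2. A consequence for the boundary atom.* Let
$$
\zeta(x)=\frac{\phi_0(x)}{\phi_0(0)}=\Big(1-\frac{1-2\eta}{1-\eta}x\Big)^m .
$$
It takes values in $[0,1]$. Direct integration shows that its mean $\mu$ and variance $v$ under the uniform law satisfy $\mu\asymp1/m$ and $\mu/3\le v\le\mu$.

We claim that for every $\theta\in[0,m^{3/5}]^n$ supported on $\{i:r_i>0\}$,
$$
\Gamma(\theta):=\prod_i\{1+\mu(3\theta_i^2+\theta_i^3)\}\le p^{3/10}\quad\text{implies}\quad\sum_i\theta_ir_i<3B.\tag{A.4}
$$

Let $P_\theta$ be the product law with coordinate densities $1+\theta_i(\zeta-\mu)\ge1/2$. Then $\int(dP_\theta/dU)^3dU\le\Gamma(\theta)$. Under $P_\theta$, the sum $\sum_ir_i\zeta(y_i)$ has mean $-\mu B+v\sum_i\theta_ir_i$.

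Each $\zeta(y_i)$ has variance $v_i\ge v/2$ and fourth central moment at most $v_i\le Cmv_i^2$. The centered sum $\Sigma$ therefore satisfies $E\Sigma^4\le Cm(E\Sigma^2)^2$. By the Cauchy–Schwarz and Hölder inequalities,
$$
P_\theta(\Sigma>0)\ge\frac{(E|\Sigma|)^2}{4E\Sigma^2}\ge\frac{(E\Sigma^2)^2}{4E\Sigma^4}\ge\frac cm .
$$
If the mean were nonnegative, we would have $P_\theta(V)\ge c/m$. Since $m^3\le p$, Hölder's inequality would then give
$$
c/p\le P_\theta(V)^3\le U(V)^2\,\Gamma(\theta)\le16p^{-31/30}(\log p)^2,
$$
which is false for large $p$. So the mean is negative, which proves (A.4).

Taking $\theta=0$ gives $B>0$. Write $r_i^\pm$ for the positive and negative parts of $r_i$. Since $\sum_ir_i^-\le n$, it follows that $\sum_i|r_i|\le2n$.

We make two further choices of $\theta$, assuming $r^+\ne0$. If $\theta$ has a single nonzero coordinate equal to $m^{3/5}$, then $\Gamma\le Cm^{4/5}\le Cp^{4/15}$. If $\theta=m^{1/3}r^+/\|r^+\|_2$, with the Euclidean norm, then $\Gamma\le C$. Hence, in all cases,
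$$
\max_ir_i^+\le3Bm^{-3/5},\qquad\sum_i(r_i^+)^2\le9B^2m^{-2/3}.\tag{A.5}
$$

*Step 3. The bound $B\ge c\lambda n$.* Summing (2) over $l$ for one irrelevant covariate gives, for every $k'$,
$$
(m+1)\sum_i\Delta_ib_{k'}(X_i)/\tilde h(X_i|Z_i)\le n.\tag{A.6}
$$
Let $k_0=\lceil\sqrt m\rceil$ and let $C_1>2$ be a constant. Suppose $k/m+C_1/\sqrt m\le t<1$. Then $k+k_0\le mt-(C_1-2)\sqrt m$, and for $k\le k'<k+k_0$,
$$
\frac{b_{k'}(t)}{b_{k'+1}(t)}=\frac{k'+1}{mt}\cdot\frac{m(1-t)}{m-k'}\le1-\frac{C_1-2}{\sqrt m}.
$$
Thus $b_k(t)\le e^{2-C_1}b_{k+k_0}(t)$. A symmetric bound holds to the left of $k/m$.

Let $\mathcal I=\{i:r_i>0,\ |X_i-k/m|\le C_1/\sqrt m\}$. By (A.6), for large enough $C_1$,
$$
\sum_{i\notin\mathcal I}r_i^+\le2e^{2-C_1}n\le\kappa n/8 .
$$
Only subjects with observed events have $r_i>0$, so $|\mathcal I|\le Cn/\sqrt m$. Take $\theta_i=c_3\lambda$ on $\mathcal I$ and zero elsewhere. For small $c_3$,
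$$
\log\Gamma(\theta)\le Cc_3^2\lambda^2nm^{-3/2}\le\tfrac3{10}\log p .
$$
So (A.4) gives $\sum_{i\in\mathcal I}r_i\le CB/\lambda$. Therefore
$$
\kappa n/4\le\sum_ir_i^-=B+\sum_ir_i^+\le CB/\lambda+\kappa n/8,
$$
which proves $B\ge c\lambda n$. In particular $B^2\ge cn\min(n,m^{3/2})\ge cnm\ge cm^2$.

*Step 4. Central atoms.* Let $l$ be central. Since $a\le c_1\lambda$, Step 3 and Lemma 2(b) give, for small $c_1$,
$$
E_Q\Lambda_{kl}\le(-B+2an)\int\phi_l\le-cB/m .
$$
By (A.5) and Step 3, the summands of $\Lambda_{kl}$ are bounded in absolute value by
$$
Cm^{-1/2}\max(1,Bm^{-3/5})\le CBm^{-11/10},
$$
and their variances sum to at most
$$
Cm^{-3/2}(n+B^2m^{-2/3})\le CB^2m^{-13/6}.
$$
Bernstein's inequality gives $Q(\Lambda_{kl}\ge0)\le\exp(-cm^{1/10})$.

*Step 5. Peripheral atoms.* Since $q_i=1$ outside $I$, we can couple $\mathbf y'\sim Q$ and $\mathbf y\sim U$ so that $y_i'=y_i$ unless both lie in $I$. For all $k,l$,
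$$
|\Lambda_{kl}(\mathbf y')-\Lambda_{kl}(\mathbf y)|\le e_l:=2n\max_I\phi_l .
$$
Hence $\Lambda_{kl}(\mathbf y')\ge0$ implies that $\mathbf y\in V$ or $|\Lambda_{kl}(\mathbf y)|\le e_l$.

Let $l$ be peripheral, with $J$ as in Lemma 2(c). Except with probability $e^{-cn}$, some subject censored at time 1 has $y_i\in J$. Condition on the first such index $i$ and on the other coordinates. Then $y_i$ is uniform on $J$, and $\Lambda_{kl}(\mathbf y)$ is a constant minus $\phi_l(y_i)$. Therefore
$$
U(|\Lambda_{kl}|\le e_l)\le e^{-cn}+\frac{Ce_l}{\min_J|\phi_l'|}\le Cne^{-cm}.
$$

*Step 6. Conclusion.* The event $\mathbf y\in V$ is common to all $k,l$. Steps 1, 4 and 5 thus give
$$
Q(\Lambda_{kl}\ge0\text{ for some }k,l)\le\pi_n+Cn^3\exp(-cm^{1/10}).
$$
Sum over the $s\le\sqrt n$ relevant columns and the at most $n$ degrees. Since $m^{1/10}\ge(\log n)^2$, the failure probability given the outcomes is at most
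$$
np^{-n}+4n^{5/2}\frac{\log p}p+Cn^{9/2}e^{-c(\log n)^2},
$$
which tends to zero. $\square$

The next lemma shows that a fit which varies too little in the relevant covariates is far from (3).

**Lemma 5.** *Let $h=\sum_jh_j(t,z_j)\in\Theta_m$ and $H_j(x)=\int_0^1h_j(t,x)\,dt$. There is $c_4>0$ such that*
$$
\sum_{j\le s}\int_I|H_j'|\le c_4\nu\quad\text{implies}\quad d^2(h,h_{a,\nu})\ge ca .
$$

**Proof.** The interval $I$ consists of $\nu$ periods of $w$. Let $\sigma$ exchange the two halves of each period by translation, and fix the points outside $I$. It is a measure-preserving involution with $w\circ\sigma=-w$. Let $\sigma Z$ denote its action on the first $s$ coordinates of $Z$.

Put $F(z)=\int_0^1(h-h_{a,\nu})(t|z)\,dt$. Then $F(Z)-F(\sigma Z)=\sum_{j\le s}\xi_j$, where
$$
\xi_j=H_j(Z_j)-H_j(\sigma Z_j)-\log\frac{1+aw(Z_j)}{1-aw(Z_j)} .
$$
The $\xi_j$ are independent and symmetric.

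The logarithm has absolute value at least $2a|w(Z_j)|$. The sum $\sum_{j\le s}2a|w(Z_j)|$ is at most $1/2$, and its mean is bounded below because $as\ge1/8$. It therefore exceeds a positive constant with probability bounded below. On the other hand,
$$
E\sum_{j\le s}|H_j(Z_j)-H_j(\sigma Z_j)|\le\frac1{2\nu}\sum_{j\le s}\int_I|H_j'|\le\frac{c_4}2 .
$$
For small $c_4$, Markov's inequality shows that $\sum_j|\xi_j|\ge c$ with probability at least $c$. On that event $\sum_j\xi_j^2\ge c/s\ge ca$.

Condition on the $|\xi_j|$ and apply the Paley–Zygmund inequality to the random signs. This gives $P(|\sum_j\xi_j|\ge c\sqrt a)\ge c$. Since $\sigma Z$ and $Z$ have the same law, $P(|F(Z)|\ge c\sqrt a)\ge c$. With $h_0=h_{a,\nu}$ we have $S_0\ge e^{-3/2}$ and $S(1|z)=S_0(1|z)e^{-F(z)}$. The lower bound in Lemma 1 completes the proof. $\square$

**Proof of Theorem 3 (Exact rate of convergence).** Let $m_*=\rho^{-4/(2\beta+3)}$, so that $m_*^{-\beta/2}=m_*^{3/4}\rho$. The assumptions on $p$ imply, for large $n$,
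$$
m_*\ge(\log n)^{20},\qquad m_*^{-\beta/2}\ge n^{-2/7},\qquad m_*\rho^2\to0 .
$$
Let $h_0=h_{a,\nu}$ with $a\nu^\beta\le c_0$ and $n^{-1/2}\le a\le1/8$. With probability tending to one, $d^2(\hat h_m,h_0)\ge ca$ holds simultaneously for all degrees of the following two kinds.

1. *Degrees with $m\le m_*$ and $C_2\sqrt m\le\nu$, for a large constant $C_2$.* By Lemmas 2(d) and 4, outside an event of probability $np^{-2}$, all of them satisfy
$$
\sum_{j\le s}\int_I|H_j'|\le C\sqrt m\,\|\hat h_m\|_1\le c_4\nu .
$$
So Lemma 5 applies.

2. *Degrees with $m_*<m\le n$ and $a\le c_1\min(1,m^{3/4}\rho)$.* By Theorem 2, $H_j=0$ for all $j\le s$. So Lemma 5 applies again.

For (b), take $\nu=\lceil C_2\sqrt{m_*}\rceil$ and $a=cm_*^{-\beta/2}$ with $c$ small. Then $h_0\in\Theta$ by (4), and every $m\le n$ is of one of the two kinds. Since $m_*^{-\beta/2}=(\log p/n)^{\beta/(2\beta+3)}$, this proves (b).

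For the lower bound in (a) with $m\le m_*$, take $\nu=\lceil C_2\sqrt m\rceil$ and $a=cm^{-\beta/2}$. With $m>m_*$, take $\nu=1$ and $a=c\min(1,m^{3/4}\rho)$. The upper bound follows from Theorem 1 and $d^2\le2$. $\square$

**Proof of Theorem 4 (Optimality after tying).** Theorem 1 gives the upper bound $C\rho^{\beta/(\beta+1)}$. It remains to bound the minimax risk from below.

Let $K=\lceil\rho^{-1/(\beta+1)}\rceil$ and $N=\lceil K^{\beta+1}\rceil\le C\sqrt n$. Form $N$ disjoint groups of $q=\lfloor p/N\rfloor\ge p^{1/3}$ covariates. Fix a smooth nonzero function $\chi$ with values in $[0,1]$ and support in $(0,1)$.

A hypothesis selects one covariate $j(u,g)$ from group $g$ for each $u\le K$ and $g\le N$, and has hazard
$$
h(t|z)=1+a_0K^{-\beta}\sum_{u=1}^K\sum_{g=1}^N\chi(Kt-u+1)\Big\{\chi(Kz_{j(u,g)})-K^{-1}\int\chi\Big\}.
$$
Here $a_0$ is a small constant. Condition (III) holds, and $h\ge1-a_0NK^{-\beta-1}\ge1-2a_0$, so $h\in\Theta$.

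A Hamming ball of radius $NK/2$ contains at most $2^{NK}q^{NK/2}$ selections. A greedy choice thus gives a family $\mathcal F$ of hypotheses with $\log|\mathcal F|\ge cNK\log p$, any two of which differ in at least $NK/2$ places. By (A.1), each satisfies
$$
n\,\mathrm{KL}(h,1)\le Ca_0^2\,nNK\cdot K^{-2\beta-2}\le Ca_0^2NK\log p .
$$

Let $h\ne h'$ belong to $\mathcal F$. Orthogonality gives $\|h-h'\|_2^2\ge ca_0^2K^{-\beta}$. At each $t$, the difference is a sum of at most $2N$ independent centered variables bounded by $a_0K^{-\beta}$, with total variance at most $Ca_0^2K^{-\beta}$. Hence $\|h-h'\|_4^4\le Ca_0^4K^{-2\beta}$. By the Paley–Zygmund inequality, $(h-h')^2\ge ca_0^2K^{-\beta}$ on a set of $(t,z)$ of measure at least $c$.

Both hazards, and both cumulative hazards at time 1, have mean one. By Markov's inequality, all four are bounded by a constant on at least half of this set. The identity in Lemma 1 then gives $d^2(h,h')\ge ca_0^2K^{-\beta}$.

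By Fano's inequality (see Tsybakov, 2009), every test among the members of $\mathcal F$ has average error probability at least
$$
1-\frac{\max_{h\in\mathcal F}n\,\mathrm{KL}(h,1)+\log2}{\log|\mathcal F|}.
$$
This exceeds $1/2$ for small $a_0$ and large $n$. The minimax risk is therefore at least $cK^{-\beta}\asymp\rho^{\beta/(\beta+1)}$. $\square$
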